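# Value of Information and the Message Complexity of Distributed Time-Varying Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ nodes must hold, at every time step, an $\epsilon$-optimal decision for an average of convex Lipschitz expected costs on a fixed compact convex set. Each cost depends on a probability distribution that only one node knows and keeps revising. The nodes may exchange messages repeatedly between time steps. We give a utility-based policy that never transmits a distribution, and we bound its expected number of messages in terms of the value of the information acquired and the predictable drift of the costs. For Bayesian nodes that learn fixed independent parameters, with unit Lipschitz constant and diameter, the bound is $O(n/\epsilon^2+\sqrt n/\epsilon^3)$ over an infinite horizon and in any dimension. The bounds hold on graphs of bounded diameter, and within a factor $\log^2 n$ on every connected graph. For $n\ge3$, small $\epsilon$ and large dimension, we prove worst-case lower bounds of the same order, even for policies that broadcast messages of unlimited size. We obtain matching bounds for strongly convex costs as well. For independent learners with smooth, strongly convex costs, the bounds match up to a further squared logarithm.

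## I. Introduction

As the discrete time $k$ advances, a network of $n$ nodes has to keep solving

$$
\underset{x\in X}{\text{minimize}}\;\; F_k(x):=\frac1n\sum_{i=1}^n\varphi_{i,k}(x),\qquad \varphi_{i,k}(x):=\int f_{i,k}(x,\omega_i)\,p_{i,k}(\mathrm d\omega_i). \tag{1}
$$

Only node $i$ knows the current distribution $p_{i,k}$. Simonetto, Kester and Leus [1] asked how such a node can decide by itself whether a revision matters enough to be transmitted. They gave a utility-based rule that keeps the gradients accurate, and they observed savings in simulations. They did not bound the number of messages. We determine, in the worst case, how many messages are needed.

One motivation in [1] is that the nodes *learn* their distributions, and the available bounds are poorly suited to this case. The event-triggered methods of [2], [3] address a fixed objective. Guarantees for changing objectives grow with the horizon or with the variation of the input [4], [5]. The same is true in continuous distributed monitoring [6], even for random-walk inputs [7], [8]. Yet a posterior expected cost can have arbitrarily large variation (Section V). The value of information has been used as a trigger in filtering and control [9], [10]. We know of no earlier message bound for (1) under general Bayesian learning that is uniform in the horizon and the dimension.

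The closest result in spirit is due to Aaronson [11]. Two Bayesian agents with fixed information approximately agree on a scalar expectation, with high probability, after $O(1/\epsilon^2)$ messages. Like him, we charge messages to a bounded potential through a martingale identity. Here, however, information keeps arriving, the unknown is a whole function, and the decision must always be nearly optimal for the pooled information.

**Contributions.** Let $s=(GD/\epsilon)^2$ for $G$-Lipschitz convex costs on a set of diameter $D$, and let $s=G^2/(m\epsilon)$ for $G$-Lipschitz, $m$-strongly convex costs. Let $W$ be the expected decrease of the optimal value plus the predictable drift of the costs.

Our first contribution is a policy that sends
$$
O\big(ns\,(1+W/\epsilon)\big)
$$
messages in expectation, up to a graph factor that is constant for bounded diameter and at most $\log_2^2n$ in general. Unpredictable fluctuations enter only through their value for the decision. In particular, Bayesian learning of fixed parameters costs finitely many messages, however long it lasts. A second policy improves the count for learners with smooth, strongly convex, well-conditioned costs.

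Our second contribution is a lower bound for all policies, valid for $n\ge3$, large $s$ and large dimension. It shows that the order above is optimal for every budget $W\ge12\epsilon$. For independent learners, the optimal order is $ns+\sqrt n\,s^{3/2}$ with convex costs and $ns+s^2$ with strongly convex costs. With smooth costs of condition number $\kappa\le s$, it is $(n+\kappa)s$ up to a squared logarithm.

**Organization.** Section II states Problems 1 and 2. Section III solves the first (Theorems 1 and 2), and Section IV solves the second (Theorem 3). Section V gives two examples. The proofs are collected in Section VI.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\mathsf P_X$ is the projection onto $X$, and $(t)_+=\max\{t,0\}$. A bar denotes an average over the nodes. We write $F_k^*=\min_XF_k$ and call $x\in X$ *$\epsilon$-optimal* at time $k$ if $F_k(x)\le F_k^*+\epsilon$. The letters $c,C$ denote positive absolute constants.

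## II. Assumptions and Problem Statement

Let $(\mathcal F_k)_{k=0}^K$ be the filtration generated by everything the nodes have observed, with $\mathcal F_0$ trivial. Each $\varphi_{i,k}$ is an integrable, $\mathcal F_k$-measurable random function that node $i$ knows at time $k$. The horizon $K$ is arbitrary.

**Assumption 1** *(Set and costs).* The set $X\subset\mathbb R^d$ is compact and convex. Each $\varphi_{i,k}$ is convex and $G$-Lipschitz on $X$, and one of the following holds.

- **(a)** The diameter of $X$ is at most $D$. We put $s:=(GD/\epsilon)^2$.
- **(b)** Each $\varphi_{i,k}$ is $m$-strongly convex. We put $s:=G^2/(m\epsilon)$.
- **(c)** Each $\varphi_{i,k}$ is defined and $m$-strongly convex on $\mathbb R^d$, with an $L$-Lipschitz gradient whose norm is at most $G$ on $X$. We take $s$ as in (b) and put $\kappa:=L/m$.

We assume $s\ge1$, since otherwise every feasible point is $\epsilon$-optimal.

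**Assumption 2** *(Communication).* The $n\ge2$ nodes form a known connected graph $\mathcal G$ with reliable links. They may exchange any finite number of messages between two time steps. They all know a minimizer $x_0^*$ of $F_0$.

The next assumption is used only where it is named.

**Assumption 3** *(Learners).* There are fixed functions $f_i$ and random parameters $\omega_i$ with $\varphi_{i,k}(x)=\mathbb E[f_i(x,\omega_i)\mid\mathcal F_k]$. Every realization $f_i(\cdot,\omega_i)$ satisfies the relevant case of Assumption 1. The learners are *independent* if $\omega_1,\dots,\omega_n$ are independent.

In [1], each cost is a sum of terms that involve one $\omega_j$ each. Grouping these terms by $j$ gives the form (1). We require the grouped costs to be convex and known to their owners, and we do not count messages that update the cost models themselves. Unlike [1], we keep $X$ fixed and allow repeated exchanges within a time step (but see Remark 1). Assumption 3 restricts neither the family of distributions nor the observations, which may depend on earlier decisions.

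We measure an instance by its *value of information* $\mathcal V$ and its *predictable drift* $\Delta$:

$$
\mathcal V:=F_0^*-\mathbb E F_K^*,\qquad 
\Delta:=\frac1n\sum_{i=1}^n\sum_{k=0}^{K-1}\mathbb E\,\sup_{x\in X}\big|\mathbb E[\varphi_{i,k+1}(x)\mid\mathcal F_k]-\varphi_{i,k}(x)\big|.
$$

Their sum $W:=\mathcal V+\Delta$ is nonnegative. For deterministic costs, $\Delta$ is the variation of [5], averaged over the nodes. For learners, $\Delta=0$ and $\mathcal V$ is the classical expected value of the observations. For independent learners, Lemma 2 gives

$$
\mathcal V\le \frac{2GD}{\sqrt n}\ \text{ in case (a)},\qquad \mathcal V\le\frac{2G^2}{mn}\ \text{ in cases (b) and (c)}. \tag{2}
$$

A *policy* proceeds in synchronous rounds within each time step. A node's transmissions and its decision in $X$ depend on its own observations, the messages it has received, and possibly a shared random seed. The policy is *valid* if, almost surely, every node's decision is $\epsilon$-optimal at every time. We denote its total number of messages by $N$.

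**Problem 1.** Find a valid policy for which $\mathbb EN$ is bounded in terms of $n$, $s$ and $W$ alone.

**Problem 2.** Determine how small $\mathbb EN$ can be for an arbitrary valid policy.

## III. Proposed Approach for Problem 1

In this section a message crosses one edge and carries at most one vector of $\mathbb R^d$ or one integer. Put
$$
\Lambda:=\min\{\operatorname{diam}\mathcal G,\ (\log_2n)^2\}.
$$

The nodes issue *tokens* to a distributed counter, which raises an *alarm* at a root node. Lemma 1 constructs a counter with three properties.

- **(C1)** An alarm occurs only if at least $n$ tokens have been issued since the last reset.
- **(C2)** If there is no alarm, fewer than $5n$ tokens have been issued since the last reset.
- **(C3)** The counter uses at most $9\Lambda$ messages per token, in total.

Each node keeps the common decision $x$ and a private point $y_i\in X$. They are tied by a quadratic penalty, as in elastic averaging [12]:

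$$
Q_{i,k}(y):=\varphi_{i,k}(y)+\frac\rho2\|y-x\|^2,\qquad \rho:=\frac{G^2}{\epsilon},\qquad \delta:=\frac{\epsilon}{24G\sqrt s}.
$$

The node's utility is the distance from $y_i$ to the minimizer of $Q_{i,k}$. A revision of $p_{i,k}$ that leaves this minimizer in place is ignored, however large it is.

> **Algorithm 1** (Utility-based averaging). Start with $x=y_1=\dots=y_n=x_0^*$. At each time $k\ge1$:
>
> 1. Each node computes $z_i=\arg\min_{X}Q_{i,k}$. While $\|z_i-y_i\|\ge\delta$, it moves $y_i$ a distance $\delta$ toward $z_i$ and issues a token.
> 2. If there is an alarm, the nodes set $x\leftarrow\bar y$ using a spanning tree, reset the counter, and return to step 1.
> 3. Otherwise, every node outputs $x$.

The algorithm does not need to know $K$, $W$, or the law of the costs.

> **Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 is valid and
> $$\mathbb EN\le C\Lambda\, ns\,(1+W/\epsilon).$$
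> On every connected graph, each edge carries at most $Cs(1+W/\epsilon)$ vectors in expectation.

In cases (b) and (c), validity also gives $\|x-x_k^*\|^2\le2\epsilon/m$ at all times, where $x_k^*$ minimizes $F_k$.

**Remark 1.** Suppose that only one averaging is allowed per time step, so that step 2 ends the time step. The same proof shows that $x$ is $\epsilon$-optimal whenever there is no alarm. The expected number of exceptional time steps is then at most $Cs(1+W/\epsilon)$.

For learners with smooth costs, the nodes can instead monitor their gradient at the current decision. This is essentially the first utility metric of [1]. Put $\eta:=\sqrt{m\epsilon}/6$.

> **Algorithm 2** (Utility-based gradient method). Start with $x=x_0^*$ and $\tilde g_i=\nabla\varphi_{i,0}(x)$. At each time $k\ge1$:
>
> 1. While $\|\nabla\varphi_{i,k}(x)-\tilde g_i\|\ge\eta$, node $i$ moves $\tilde g_i$ a distance $\eta$ toward $\nabla\varphi_{i,k}(x)$ and issues a token. If there is no alarm, go to step 4.
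> 2. The root collects $\nabla F_k(x)$ and computes $x^+=\mathsf P_X[x-\nabla F_k(x)/L]$ and
> $$\Gamma=-\langle\nabla F_k(x),x^+-x\rangle-\tfrac L2\|x^+-x\|^2 .$$
> If $\Gamma>\eta^2/(2L)$, the nodes set $x\leftarrow x^+$ and repeat this step.
> 3. The nodes set $\tilde g_i\leftarrow\nabla\varphi_{i,k}(x)$ and reset the counter.
> 4. Every node outputs $x$.

> **Theorem 2.** Under Assumptions 1(c), 2 and 3, Algorithm 2 is valid and
> $$\mathbb EN\le C\Lambda\, n\Big(s+\kappa\,\frac{\mathcal V}{\epsilon}\log^2(2s)\Big).$$

## IV. Proposed Approach for Problem 2

The bound of Theorem 1 is a product. At a fixed decision, a node's slope can make about $s$ significant unpredictable moves. The decision can be displaced about $W/\epsilon$ times. We show that the two effects do multiply, because each displacement can expose a fresh supply of uncertainty in costs that remain convex and Lipschitz.

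We give the policy every advantage. It knows the law of the instance. Its messages have unlimited size and are heard by all nodes, and silence is free. Only node 1 has to output a decision.

> **Theorem 3.** Let $n\ge3$. Fix $\epsilon$ and any case of Assumption 1, with constants such that $s\ge10^6$.
>
> **(i)** For every $w\ge12\epsilon$, there is an instance with $W\le w$ on which every valid policy has $\mathbb EN\ge c\,ns(1+w/\epsilon)$.
>
> **(ii)** There is an instance of independent learners on which every valid policy has
> $$
> \mathbb EN\ge c\cdot\begin{cases}ns+\sqrt n\,s^{3/2}&\text{in case (a)},\\ ns+s^2&\text{in case (b)},\\ ns+s\min\{s,\kappa\}&\text{in case (c)}.\end{cases}
> $$
>
> The instances have finitely many sample paths. Their dimension is polynomial in $n$, $s$ and, in (i), $w/\epsilon$.
>
> The same bounds, divided by $n$, hold for *bounded-error* policies. These need only be $\epsilon$-optimal with probability at least $2/3$ over the seed, for each sample path and each time.

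Part (i) matches Theorem 1 up to the factor $\Lambda$. For independent learners, we insert (2) into Theorems 1 and 2 and compare with part (ii).

> **Corollary 1.** Consider independent learners under Assumptions 1–3, with $n\ge3$ and $s\ge10^6$. Up to absolute constants, the smallest $\mathbb EN$ that a valid policy can guarantee over all dimensions and horizons obeys the following bounds.
>
> | Costs | Lower bound | Upper bound |
> |---|---|---|
> | (a) convex | $ns+\sqrt n\,s^{3/2}$ | $\Lambda\,(ns+\sqrt n\,s^{3/2})$ |
> | (b) strongly convex | $ns+s^2$ | $\Lambda\,(ns+s^2)$ |
> | (c) smooth, strongly convex | $ns+s\min\{s,\kappa\}$ | $\Lambda\,(ns+s\min\{s,\kappa\log^2(2s)\})$ |

The algorithms do not depend on $K$. By monotone convergence, the upper bounds therefore hold for the total over an infinite horizon.

In cases (a) and (b), sending entire distributions thus saves at most a factor $C\Lambda$ in the worst case. In case (c) with $n\le\kappa\le s$, the count is at least linear in $\kappa$, so the $\sqrt\kappa$ dependence of accelerated static methods is unattainable. In case (a) with fixed $n$, the order $\epsilon^{-3}$ remains necessary even for bounded-error policies.

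## V. Analytical Evaluations

### A. Least-squares estimation with learned gains

Let $f_i(x,\omega_i)=\|z_i-H_i(\omega_i)x\|^2$ on a box, with fixed data $z_i$. Suppose that the square matrices $H_i(\omega_i)$ have singular values in a fixed compact subset of $(0,\infty)$. Suppose also that the sensors learn independent fixed gains $\omega_i$ by Bayes' rule. This is case (c), so either algorithm sends finitely many messages almost surely.

The rule of [1] transmits whenever a density has moved by more than a threshold in the maximum norm. If the posterior densities are bounded at each time and their maxima tend to infinity, that rule transmits infinitely often.

### B. Large variation with little value

Let $X$ be the unit ball of $\mathbb R^K$ with $K\ge2$. Let $f_i(x,\omega_i)=\max_j\omega_{i,j}x_j$, where the $\omega_{i,j}$ are independent fair bits and node $i$ sees $\omega_{i,k}$ at time $k$. This example is modeled on the failure of uniform convergence in [13].

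At time $k$, every expected cost jumps by $1/2$ at the $k$th unit vector. Its variation is therefore at least $K/2$, and a rule that reports every uniform change above $1/4$ sends $nK$ messages. The bound of Corollary 1 does not depend on $K$.

## VI. Proofs

### A. Setting Up the Analysis

A conditional expectation of a cost given $\mathcal F_k$ may be evaluated at an $\mathcal F_k$-measurable point of $X$. This follows by approximating the point with finitely valued ones. Under Assumption 3, optional sampling then gives

$$
\mathbb E[\varphi_{i,K}(y)\mid\mathcal F_\tau]=\varphi_{i,\tau}(y) \tag{3}
$$

for every stopping time $\tau\le K$ and every $\mathcal F_\tau$-measurable $y\in X$. In case (c), the same identity holds for gradients, by dominated convergence.

The counter is a simple version of the resource controller of [14].

> **Lemma 1.** Every connected graph with $n\ge2$ nodes admits a counter satisfying (C1)–(C3).

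*Proof.* The root raises an alarm once it has received at least $n$ tokens, which gives (C1). Sending every token directly to the root satisfies (C2) and costs at most $\operatorname{diam}\mathcal G$ messages per token.

For the other bound, list the nodes along a depth-first tour of a spanning tree, starting at the root. Repeat the last entry until the list has length $2^h\in[2n,4n)$. Consecutive entries are equal or adjacent nodes.

For $0\le\ell\le h$, give each dyadic interval of length $2^\ell$ a buffer at its first entry. Each node puts its tokens in one of its level-0 buffers. When a buffer of level $\ell<h$ holds at least $2^\ell/h$ tokens, it passes them all to its parent. This takes at most $2^\ell$ messages, or at most $h$ per token.

Each token therefore costs at most $h^2\le9(\log_2n)^2$ messages. Each of the $h$ levels below the top retains fewer than $2^h/h$ tokens, so together they retain fewer than $4n$. This proves (C2). $\blacksquare$

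The next lemma is the standard stability argument; see [13].

> **Lemma 2.** Independent learners satisfy (2).

*Proof.* Put $\hat F=\frac1n\sum_if_i(\cdot,\omega_i)$. Since $F_K=\mathbb E[\hat F\mid\mathcal F_K]$, we have $\mathbb EF_K^*\ge\mathbb E\min_X\hat F$.

In cases (b) and (c), let $\hat x$ minimize $\hat F$ on $X$, and put $\alpha=m$. In case (a), let $\hat x$ minimize $\hat F+\frac\alpha2\|\cdot-x_0^*\|^2$ on $X$, with $\alpha=2G/(D\sqrt n)$.

Replacing $\omega_i$ by an independent copy changes this $\alpha$-strongly convex objective by a $(2G/n)$-Lipschitz function. The new minimizer $\hat x^{(i)}$ is thus within $2G/(\alpha n)$ of $\hat x$. Exchanging $\omega_i$ with its copy gives
$$
\mathbb E\varphi_{i,0}(\hat x)=\mathbb Ef_i(\hat x^{(i)},\omega_i)\le\mathbb Ef_i(\hat x,\omega_i)+\frac{2G^2}{\alpha n}.
$$
Hence $F_0^*\le\mathbb E\hat F(\hat x)+2G^2/(\alpha n)$, which settles (b) and (c). In case (a), use also $\hat F(\hat x)\le\min_X\hat F+\alpha D^2/2$. $\blacksquare$

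Below, $\Theta$ denotes the total number of tokens issued.

### B. Proof of Theorem 1

*Counting messages.* Consider the potential $\Phi_k=\frac1n\sum_iQ_{i,k}(y_i)$, which starts at $F_0^*$. For $y\in X$, the Lipschitz bound gives

$$
Q_{i,k}(y)\ge\varphi_{i,k}(x)-G\|y-x\|+\frac\rho2\|y-x\|^2\ge\varphi_{i,k}(x)-\frac\epsilon2. \tag{4}
$$

Thus $\Phi_k\ge F_k^*-\epsilon/2$ in every state. The potential changes in three ways.

- **A node issues a token.** On the segment from $z_i$ to $y_i$, the slope of $Q_{i,k}$ at distance $t$ from $z_i$ is at least $\rho t$. A move from distance $t\ge\delta$ to $t-\delta$ therefore lowers $Q_{i,k}$ by at least $\rho\delta^2/2$. It lowers $\Phi_k$ by at least $\epsilon/(1152\,ns)$.
- **The nodes average.** This does not increase $\Phi_k$, since $\bar y$ minimizes $\sum_i\|y_i-x\|^2$ over $x$.
- **Time advances.** The state at the end of time $k$ is $\mathcal F_k$-measurable. The expected increases caused by replacing $\varphi_{i,k}$ with $\varphi_{i,k+1}$ therefore sum to at most $\Delta$.

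By the first two facts and (C1), each time step terminates. Summing all changes gives
$$
\frac{\epsilon\,\mathbb E\Theta}{1152\,ns}\le F_0^*+\Delta-\Big(\mathbb EF_K^*-\frac\epsilon2\Big)=W+\frac\epsilon2 .
$$

There are at most $\Theta/n$ alarms. Each costs three messages per tree edge: a request, a partial sum, and the new decision. With (C3), this gives $N\le12\Lambda\Theta$. Each edge carries at most $2\Theta/n$ vectors. Both counts follow.

*Validity.* At the last reset, or at the start, $x=\bar y$. Each token moves $\bar y$ by $\delta/n$. At step 3, property (C2) therefore gives $\|x-\bar y\|<5\delta$, and so $e:=\|x-\bar z\|<6\delta$. In particular, $\rho e\le G/(4\sqrt s)$.

Take $m=0$ in case (a). For $x'\in X$, strong convexity gives
$$
Q_{i,k}(x')\ge Q_{i,k}(z_i)+\frac{\rho+m}2\|x'-z_i\|^2.
$$
Average over $i$, and apply (4) and Jensen's inequality. With $t=\|x'-\bar z\|$, we obtain
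$$
F_k(x)-F_k(x')\le\frac\epsilon2+\frac\rho2(t+e)^2-\frac{\rho+m}2t^2=\frac\epsilon2+\frac{\rho e^2}2+\Big(\rho et-\frac m2t^2\Big).
$$
The second term is at most $\epsilon/(32s)$. The bracket is at most $\rho eD\le\epsilon/4$ in case (a). In the other cases it is at most $(\rho e)^2/(2m)\le\epsilon/32$. The sum is less than $\epsilon$. $\blacksquare$

### C. Proof of Theorem 2

*Validity.* We claim that at the end of every time step,

$$
-\langle\nabla F_k(x),x'-x\rangle\le\frac{\eta^2}L+7\eta\|x'-x\|\qquad\text{for all }x'\in X. \tag{5}
$$

The number $\Gamma$ is the maximum over $x'\in X$ of $-\langle\nabla F_k(x),x'-x\rangle-\frac L2\|x'-x\|^2$. At a reset, and at time 0, this maximum is at most $\eta^2/(2L)$. The left side of (5) is then at most $\eta^2/L$ when $\|x'-x\|\le\eta/L$. By scaling along the segment from $x$ to $x'$, it is at most $\eta\|x'-x\|$ otherwise.

Until the next alarm, (C2) and step 1 keep $\nabla F_k(x)$ within $6\eta$ of its value at the reset. This proves (5). Strong convexity now gives
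$$
F_k(x)-F_k^*\le\frac{\eta^2}L+\frac{49\eta^2}{2m}<\epsilon .
$$

*Progress of the gradient steps.* Let $R\le\Theta/n$ be the number of alarms. Let $\tau_0=0$, and let $\tau_r$ be the time of the $r$th alarm, or $K$ if $r>R$. Write $x_r$ for the decision at the end of time $\tau_r$. Let $a_r$ be the sum of the decreases $F_k(x)-F_k(x^+)$ over all gradient steps taken by then.

Each step decreases the cost by at least $\Gamma$. We have $\Gamma>\eta^2/(2L)$ and, by the projection inequality, $\Gamma\ge\frac L2\|x^+-x\|^2$. Taking the geometric mean gives $\Gamma\ge\frac\eta2\|x^+-x\|$. Hence, for $r<r'$ with $x_r\ne x_{r'}$,

$$
\frac{\eta^2}L+7\eta\|x_r-x_{r'}\|\le16\,(a_{r'}-a_r). \tag{6}
$$

Put $v_r=\mathbb EF_K(x_r)$. By (3), $\mathbb E[a_{r+1}-a_r]=v_r-v_{r+1}$. The sequence $v_r$ is thus nonincreasing, and its total decrease is at most $\mathcal V$. In particular, the expected number of gradient steps is at most $2L\mathcal V/\eta^2=72\kappa\mathcal V/\epsilon$.

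*Gradients at different decisions.* We work in the Hilbert space of random $n$-tuples of vectors, with norm $\|Z\|_*^2=\frac1n\sum_i\mathbb E\|Z^{i}\|^2$. Let $Z_r=(\nabla\varphi_{i,K}(x_r))_{i=1}^n$.

Every convex function $\varphi$ on $\mathbb R^d$ with an $L$-Lipschitz gradient satisfies [15, Thm. 2.1.5]
$$
\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le2L\big(\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle\big).
$$
Apply this to $\varphi_{i,K}$ with $x=x_r$ and $y=x_{r'}$, average over $i$, and take expectations. Conditioning on $\mathcal F_{\tau_{r'}}$ replaces $\nabla F_K(x_{r'})$ by $\nabla F_{\tau_{r'}}(x_{r'})$ in the inner product. That term vanishes if $x_r=x_{r'}$, and otherwise it is controlled by (5) and (6). We obtain

$$
\|Z_r-Z_{r'}\|_*^2\le34L\,(v_r-v_{r'})\qquad(r\le r'). \tag{7}
$$

*Tokens and martingale increments.* The quantity $\|\nabla\varphi_{i,k}(x)-\tilde g_i\|^2$ starts at zero. Each token of node $i$ lowers it by at least $\eta^2$, and each alarm sets it to zero. When time advances, its expectation grows by the mean squared increment of the martingale $\nabla\varphi_{i,k}(x)$.

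Let $\Pi_r=\mathbb E[\,\cdot\mid\mathcal F_{\tau_{r+1}}]-\mathbb E[\,\cdot\mid\mathcal F_{\tau_r}]$. These are mutually orthogonal projections. Summing the squared increments between consecutive alarms gives

$$
\frac{\eta^2\,\mathbb E\Theta}{n}\le\sum_{r\ge0}\|\Pi_rZ_r\|_*^2 . \tag{8}
$$

The sum is finite, because $\Pi_r=0$ for $r\ge K$.

*Chaining.* Since $Z_r$ changes with $r$, Bessel's inequality does not apply directly to (8). We use the dyadic decomposition from the Rademacher–Menshov inequality. Let $b=\lceil\log_2(144s)\rceil$ and $r(j)=2^j\lfloor r/2^j\rfloor$. Then
$$
Z_r=Z_{r(b)}+\sum_{j=0}^{b-1}\big(Z_{r(j)}-Z_{r(j+1)}\big).
$$

For fixed $j$, the $j$th difference is constant on each dyadic block of $2^j$ indices. Its nonzero values correspond to disjoint intervals $[r(j+1),r(j)]$. Bessel's inequality on each block, followed by (7), gives
$$
\sum_r\big\|\Pi_r(Z_{r(j)}-Z_{r(j+1)})\big\|_*^2\le34L\mathcal V .
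$$

For the leading term, consider the block of $2^b$ indices that starts at $p2^b$. Its projections vanish on the $\mathcal F_{\tau_{p2^b}}$-measurable event $\{\tau_{p2^b}=K\}$. The block therefore contributes at most $G^2\Pr[R\ge p2^b]$. All such blocks together contribute at most $G^2(1+2^{-b}\mathbb ER)$.

The triangle inequality in (8) now yields
$$
\frac{\eta^2\,\mathbb E\Theta}n\le2G^2\Big(1+\frac{\mathbb E\Theta}{2^bn}\Big)+68b^2L\mathcal V .
$$
Since $2^b\ge144s=4G^2/\eta^2$, we can absorb the term in $\mathbb E\Theta$ on the right. This gives $\mathbb E\Theta\le Cn(s+b^2\kappa\mathcal V/\epsilon)$. Each token costs $O(\Lambda)$ messages, and each alarm or gradient step costs $O(n)$. The theorem follows. $\blacksquare$

### D. Proof of Theorem 3

The instances consist of $T$ *stages* of $J$ *steps* each. Put $M=10n^2J$ and $a=12\epsilon$. The decision contains, up to scaling, a vector $u\in\mathbb R^{TJM}$ with $\|u\|_1\le1$. Each step $(t,j)$ has its own block of $M$ coordinates of $u$.

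At step $(t,j)$, node $i$ privately observes a *symbol* $\sigma_{i,t,j}$. It is uniform on the $2M$ signed unit vectors of that block, and all symbols are independent. Let $g_{i,t}=\sum_{j=1}^J\sigma_{i,t,j}$, so that $\|g_{i,t}\|^2=J$ and $\|g_{i,t}\|_\infty=1$. Let $S_i$ be the sum of the symbols that node $i$ has seen so far in the current stage.

Call the history before a step *clean* if no two earlier symbols of the same stage share a coordinate. This has probability at least $1-Jn^2/M=9/10$.

The following lemma uses the cut-and-paste property of communication protocols [16].

> **Lemma 3.** Fix a clean history before a step that takes place at time $k$. Suppose that there is a number $A$ such that, for all values of the current symbols,
> $$F_k\ge A+a\langle\bar S,u\rangle\ \text{ on }X,\qquad F_k^*\le A-a\|\bar S\|_\infty+\epsilon/2. \tag{9}$$
> Let $\nu$ be the conditional expected number of nodes that transmit at time $k$. Then $\nu\ge n/20$ for a valid policy, and $\nu\ge1/20$ for a bounded-error policy.

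*Proof.* Let $\sigma=(\sigma_1,\dots,\sigma_n)$ be the current symbols. Draw one more independent symbol $e$ from the same block. Given the seed, call a node $i\ge2$ *free* if it stays silent throughout time $k$ on three inputs: $\sigma$, and $\sigma$ with $\sigma_i$ replaced by $e$ or by $-e$. Each of these inputs has the law of $\sigma$. Hence the number $B$ of non-free nodes among $2,\dots,n$ satisfies $\mathbb EB\le3\nu$.

Replacing the symbol of one free node by $\pm e$ does not change the transcript. That node is silent in both runs, and all other nodes have the same inputs.

Now let $\sigma^\pm$ be the input in which *all* free nodes receive $\pm e$. By induction on the rounds, this does not change the transcript either. Each free node sees what it saw when it alone was changed, so it remains silent. Every other node sees what it saw on $\sigma$. In particular, node 1 outputs the same decision on $\sigma^+$ and $\sigma^-$.

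With probability at least $9/10$, the symbols $\sigma_1,\dots,\sigma_n,e$ occupy distinct coordinates. Let $q=n-1-B$ be the number of free nodes. On this event, the two inputs give
$$
\bar S^\pm=\bar S^0\pm\frac qn\,e,\qquad\|\bar S^0\|_\infty\le\frac1n,\qquad\|\bar S^\pm\|_\infty\ge\frac qn .
$$
By (9), the average suboptimality of node 1's decision on the two inputs is at least $a(q-1)/n-\epsilon/2$. If $B<n/6$, then $(q-1)/n>5/6-2/n\ge1/6$, and this average exceeds $\epsilon$. The policy then fails on $\sigma^+$ or $\sigma^-$.

For almost every seed, a valid policy is correct on all of the finitely many sample paths. Thus $\Pr[B\ge n/6]\ge9/10$. Markov's inequality gives $18\nu/n\ge9/10$, so $\nu\ge n/20$.

For a bounded-error policy, consider the two inputs in which all nodes $i\ge2$ receive $e$, or all receive $-e$. These inputs are independent of the seed, so the policy fails on at least one of them with probability at most $2/3$. It does fail when $B=0$ and the coordinates are distinct. Hence $9/10-3\nu\le2/3$, which gives $\nu\ge1/20$. $\blacksquare$

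We use the following scales.

- In case (a), put $\mu=0$, $r_1=D/(4\sqrt T)$ and $r_2=D/4$.
- In cases (b) and (c), put $\mu=\epsilon$ and $r_1=r_2=\sqrt{\epsilon/m}$.

*Part (i).* Let $X=\{r_2u:\|u\|_1\le1\}$, and let
$$
\varphi_{i,k}=a\langle S_i,u\rangle+\frac\mu2\|u\|^2,\qquad J=\lfloor10^{-6}s\rfloor,\qquad T=\lfloor w/a\rfloor.
$$
The gradient with respect to $x=r_2u$ has norm at most $13\epsilon\sqrt J/r_2\le G$ on $X$. In cases (b) and (c), the Hessian is $mI$. Thus Assumption 1 holds.

Each change of stage contributes $a$ to $\Delta$, and the other steps contribute nothing. Also $F_0^*=0$ and $F_K^*\ge-a$. Therefore $W\le Ta\le w$.

Condition (9) holds with $A=0$, as one sees by evaluating at the best signed unit vector. For valid policies, Lemma 3 gives $\mathbb EN\ge\frac9{10}\cdot\frac n{20}\,TJ$, which proves (i).

For $T=1$, this is an instance of independent learners, with $f_i=a\langle g_{i,1},u\rangle+\frac\mu2\|u\|^2$. It gives the term $ns$ in (ii).

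*Part (ii): construction.* We must now pass from one stage to the next without any drift. We add variables $\xi$ that select the stage, and we let learning move their optimal value. Put
$$
X=\{(r_1\xi,r_2u):\ \xi\in[-1,1]^T,\ \|u\|_1\le1\}.
$$
At an extra time step just before stage $t$, node $i$ observes an independent fair sign $\zeta_{i,t}$. The parameter $\omega_i$ consists of all the signs and symbols of node $i$. With $\beta=8a$ and $\gamma=200\sqrt n\,\epsilon$, define
$$
\psi_t(\xi)=\beta\big(|\xi_t|-\tfrac12\big)+\beta\sum_{l<t}\big(|\xi_l|-\tfrac12\big)_+,\qquad H_{i,t}=\psi_t(\xi)+a\langle g_{i,t},u\rangle,\qquad H_i=\max_{t\le T}H_{i,t}.
$$

Write $H^\lambda(v)=\min_{v'}\{H(v')+\|v-v'\|^2/(2\lambda)\}$ for the Moreau envelope in the variables $v=(\xi,u)$, with $H^0=H$. Take $\lambda=0$ in cases (a) and (b), and $\lambda=1/((\kappa-1)\epsilon)$ in case (c). The costs are

$$
f_i=\gamma\sum_{t=1}^T\zeta_{i,t}\,\xi_t+H_i^\lambda(\xi,u)+\frac\mu2\big(\|\xi\|^2+\|u\|^2\big). \tag{10}
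$$

We choose
$$
T=\begin{cases}\lfloor10^{-6}\sqrt{s/n}\rfloor&\text{in case (a)},\\ \lfloor10^{-6}s/n\rfloor&\text{in cases (b), (c)},\end{cases}\qquad
J=\begin{cases}\lfloor10^{-6}s\rfloor&\text{in cases (a), (b)},\\ \lfloor10^{-6}\min\{s,\kappa\}\rfloor&\text{in case (c)}.\end{cases}
$$
If $T=0$ or $J=0$, the second term in (ii) is $O(ns)$, and there is nothing more to prove. Otherwise $\kappa\ge10^6$ in case (c), and in all cases

$$
\lambda\beta\le\tfrac14,\qquad\lambda aJ\le1. \tag{11}
$$

*Part (ii): admissibility.* The costs (10) are convex. The envelope preserves Lipschitz constants, so the Lipschitz constant with respect to $x=(r_1\xi,r_2u)$ is at most
$$
\epsilon\Big(\frac{300\sqrt{nT}}{r_1}+\frac{12\sqrt J}{r_2}\Big)\le G
$$
on $X$. In case (c), the same expression bounds the gradient on $X$.

In case (a), the diameter of $X$ is at most $D$. In cases (b) and (c), the last term of (10) equals $\frac m2\|x\|^2$. In case (c), the gradient of the envelope with respect to $x$ has Lipschitz constant at most $1/(\lambda r_1^2)=L-m$. Thus Assumptions 1 and 3 hold, and the learners are independent.

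*Part (ii): verification of (9).* Fix a step of stage $t$. Put $\theta_l=\frac\gamma n\sum_i\zeta_{i,l}$ for $l\le t$, and $\theta_l=0$ for $l>t$. Call the stage *good* if $|\theta_t|\ge100\epsilon$, that is, if $|\sum_i\zeta_{i,t}|\ge\sqrt n/2$. This sum has second moment $n$ and fourth moment at most $3n^2$. By the Paley–Zygmund inequality, the stage is good with probability at least $3/16$, independently of the symbols.

Assume that the stage is good, and define
$$
A=\min_{\xi\in[-1,1]^T}\Big\{\langle\theta,\xi\rangle+\psi_t^\lambda(\xi)+\frac\mu2\|\xi\|^2\Big\}-\frac{\lambda a^2J}2 .
$$
This number does not depend on any symbol. Since $H_i\ge H_{i,t}$, we have

$$
H_i^\lambda\ge H_{i,t}^\lambda=\psi_t^\lambda(\xi)+a\langle g_{i,t},u\rangle-\frac{\lambda a^2J}2. \tag{12}
$$

Moreover, $\mathbb E[g_{i,t}\mid\mathcal F_k]=S_i$, and the unseen signs have mean zero. Taking conditional expectations in (10) gives the first inequality in (9).

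For the second inequality, note that the minimization defining $A$ is separable. The dependence on $\xi_t$, apart from the linear term, is $(\beta+\mu)$-Lipschitz on $[-1,1]$, and $|\theta_t|>\beta+\mu$. So there is a minimizer $\xi^\circ$ with $|\xi_t^\circ|=1$ and $\xi_l^\circ=0$ for $l>t$. Choose a signed unit vector $u^\circ$ in the coordinates of stage $t$ with $\langle\bar S,u^\circ\rangle=-\|\bar S\|_\infty$.

We claim that (12) is an equality at $v^\circ=(\xi^\circ,u^\circ)$, for every $i$ and every $\omega_i$. Let $v'=(\xi',u')$ attain the minimum defining $H_{i,t}^\lambda(v^\circ)$, with $v'=v^\circ$ if $\lambda=0$. By separability and (11),
$$
|\xi_t'|\ge1-\lambda\beta\ge\tfrac34,\qquad \xi_l'=0\ \text{ for }l>t,\qquad u'=u^\circ-\lambda a\,g_{i,t}.
$$
It follows that $\psi_t(\xi')-\psi_l(\xi')$ is at least $\beta/4$ for $l<t$, and equals $\beta/2$ for $l>t$. The vector $u'$ is supported on the coordinates of stage $t$. Hence $\langle g_{i,l},u'\rangle=0$ for $l\ne t$, while
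$$
a\langle g_{i,t},u'\rangle\ge-a-\lambda a^2J\ge-2a=-\beta/4 .
$$
Therefore $H_i(v')=H_{i,t}(v')$. Using $v'$ in the minimum that defines $H_i^\lambda(v^\circ)$ gives $H_i^\lambda(v^\circ)\le H_{i,t}^\lambda(v^\circ)$, which proves the claim.

At $v^\circ$, the cost $F_k$ thus equals $A-a\|\bar S\|_\infty+\mu/2$. This is the second inequality in (9).

*Part (ii): counting.* Lemma 3 applies at every step of a good stage whose history is clean. For valid policies,
$$
\mathbb EN\ge\frac3{16}\cdot\frac9{10}\cdot\frac n{20}\,TJ .
$$
The product $nTJ$ has order $\sqrt n\,s^{3/2}$, $s^2$ and $s\min\{s,\kappa\}$ in the three cases. Taking the harder of this instance and the one-stage instance proves (ii).

For bounded-error policies, Lemma 3 replaces $n/20$ by $1/20$ in both parts. $\blacksquare$

**Remark 2.** Convexity of $X$ is essential for a bound that is uniform in horizon and dimension. In the one-stage instance with $\mu=0$, replace $X$ by its set of vertices. On this set the costs have Lipschitz constant at most $\sqrt2\,a/r_2$, whatever the value of $J$. We still have $\Delta=0$ and $\mathcal V\le a$, and Lemma 3 forces $cnJ$ messages for arbitrarily large $J$.

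## VII. Conclusions

For the convex Lipschitz programs studied here, the worst-case cost of staying $\epsilon$-optimal is governed by the value of the information acquired and by the predictable drift. A local utility test attains the optimal order, up to the graph factor $\Lambda$, without sending any distribution. For independent learners with smooth costs, a gradient test comes within a further squared logarithm when $\kappa\le s$.

Several questions remain open. The lower bounds use high dimension, and the optimal count in a fixed dimension may be smaller. We do not know whether the factors $\Lambda$ and $\log^2(2s)$ are necessary, or how the bounded-error count depends on $n$. The bounds count messages rather than bits, and they need not be tight on particular instances such as deterministic drift. Moving constraint sets, and costs that couple several $\omega_i$ non-additively, are not covered.
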